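\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}

\title{Time-Independent Generalization Bounds for SGLD at Rate $1/n$\\ with Polynomial Dependence on the Inverse Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the expected generalization error of stochastic gradient Langevin dynamics (SGLD) for dissipative non-convex losses. Futami and Fujisawa (2023) proved a time-independent bound of order $n^{-1/2}$ in the sample size $n$. Its constant contains a logarithmic Sobolev constant, which can be exponential in the inverse temperature $\beta$, and the known time-independent bounds of order $1/n$ pay a similar price for mixing. We prove a bound of order $\min\{\sqrt{d\log\Gamma/n},\,\Gamma^{\mathcal{O}(d)}/n\}$, where $d$ is the dimension and $\Gamma$ is an explicit affine function of $\beta$. It holds under weaker assumptions, for every number of iterations, every batch size, and every step size allowed by the earlier theorem. In fixed dimension, the constant of the $1/n$ rate is thus polynomial in $\beta$ even when SGLD needs exponential time to mix. We also prove a lower bound showing that the exponent must be linear in $d$.
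\end{abstract}

\section{Introduction}
Stochastic gradient Langevin dynamics (SGLD)~\cite{welling} adds Gaussian noise to each step of stochastic gradient descent. The noise makes it possible to prove generalization bounds for non-convex losses, and SGLD has become a standard model for such questions~\cite{raginsky}. This paper concerns bounds that remain useful however long the algorithm runs.

Two methods are in common use. \emph{Information-theoretic analysis} controls the generalization error by the mutual information (MI) between the data and the output~\cite{russo,xu,pensia}. \emph{Stability analysis} measures the effect of one training example on the output~\cite{bousquet,mou,liluo}. In their basic forms, both add up a contribution from every iteration. Farghly and Rebeschini~\cite{farghly} removed this growth for smooth dissipative losses, at the cost of a negative power of the step size. Futami and Fujisawa~\cite{futami} obtained a \emph{time-independent} bound of order $n^{-1/2}$ without that cost, and Dadi and Cevher~\cite{dadi} relaxed the assumptions. Perturbation theory for Markov chains gives time-independent stability of order $1/n$ at a given step size~\cite{zhu,simsekli}.

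These time-independent bounds all use the fact that the chain forgets its past. Their constants therefore contain a logarithmic Sobolev constant or the inverse of a contraction rate. For a loss with two wells, such quantities are exponential in the inverse temperature $\beta$, even in dimension one~\cite{menz}. The bounds are then informative at large times only for $\beta=\mathcal{O}(\log n)$, whereas a small training error calls for a large $\beta$.

In this paper, we show that the rate $1/n$ does not require fast mixing. In dimension $d$, it holds with a constant $\beta^{\mathcal{O}(d)}$, uniformly in the number of iterations, the batch size and the step size (Theorem~\ref{thm:main}). The result is about the discrete mini-batch algorithm, which is in general not reversible, and it has no discretization error term. The reason behind it is that the noise leaves SGLD only $\beta^{\mathcal{O}(d)}$ distinguishable states. We control the sensitivity of the output by the number of these states, however slowly the chain moves among them.

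Our second contribution is a lower bound of $(\beta/d)^{d/10}/n$ for smooth dissipative losses (Theorem~\ref{thm:lower}). The two theorems determine the best constant of the $1/n$ rate at low temperature, up to a constant factor in the exponent. The upper bound also holds when the training loss is used for evaluation (Corollary~\ref{cor:same}).

\section{Preliminaries}
\subsection{Problem setting and the SGLD algorithm}
Let $S=(Z_1,\dots,Z_n)$ consist of independent samples from a distribution $\mu$ on $\mathcal{Z}$. A parameter $w\in\R^d$ is evaluated by a loss $l(w,z)$, with population risk $L_\mu(w)=\E_Z l(w,Z)$ and empirical risk $L_S(w)=\frac1n\sum_i l(w,Z_i)$. Training uses a loss $f(w,z)$ that is differentiable in $w$, whose risks are denoted by $F_\mu$ and $F_S$. All functions are jointly measurable. We write $x\wedge y=\min\{x,y\}$, and $C$ denotes absolute constants that may change from line to line.

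\paragraph{Stochastic gradient Langevin dynamics.}
Given a step size $\eta$, an inverse temperature $\beta$ and a batch size $k\le n$, the algorithm iterates
\begin{equation}\label{eq:sgld}
W_{t+1}=W_t-\frac{\eta}{k}\sum_{i\in B_t}\nabla f(W_t,Z_i)+\sqrt{2\eta/\beta}\,\xi_t .
\end{equation}
Here $B_t$ is a uniformly random $k$-subset of $[n]=\{1,\dots,n\}$, $\xi_t\sim\mathcal{N}(0,\mathbf{I}_d)$, and $W_0\sim P_{W_0}$. These variables and $S$ are mutually independent.

\subsection{Expected generalization error and known bounds}
We study
\[
\gen(\mu,P_{W_T|S};L)=\E[L_\mu(W_T)-L_S(W_T)]
\]
and the analogous quantity $\gen(\mu,P_{W_T|S};F)$ for the training loss.

\paragraph{Information-theoretic bounds.}
The usual tail condition and the bound that it yields are as follows.
\begin{assump}[Sub-Gaussian loss]\label{as:sg}
For all $w\in\R^d$ and $\lambda\in\R$, $\log\E_Z e^{\lambda(l(w,Z)-L_\mu(w))}\le\lambda^2\sigma_g^2/2$.
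\end{assump}
\begin{thm}[Russo and Zou~\cite{russo}; Xu and Raginsky~\cite{xu}]\label{thm:mi}
Under Assumption~\ref{as:sg}, the output $W$ of any algorithm satisfies $|\gen(\mu,P_{W|S};L)|\le\sqrt{2\sigma_g^2I(W;S)/n}$.
\end{thm}

\paragraph{Time-independent bounds.}
To control long runs, one assumes that the gradient pulls distant points toward the origin.
\begin{assump}[Dissipativity]\label{as:diss}
There are $m,b>0$ such that $\nabla f(w,z)\cdot w\ge m\|w\|^2-b$ for all $w,z$.
\end{assump}
We call $f$ \emph{$M$-smooth} if every $\nabla f(\cdot,z)$ is $M$-Lipschitz. The result that we improve is the following.
\begin{thm}[Futami and Fujisawa~{\cite[Theorem~4]{futami}}]\label{thm:ff}
Let Assumptions~\ref{as:sg} and~\ref{as:diss} hold, let $f$ be $M$-smooth, and let $W_0$ be Gaussian with variance $s^2$. Let $c_{\mathrm{LS}}$ be a logarithmic Sobolev constant for the Gibbs distributions proportional to $e^{-\beta F_S}$. If $\beta\ge2/m$ and $0<\eta<1\wedge\frac{m}{5M^2}\wedge4\beta c_{\mathrm{LS}}$, then
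\[
|\gen(\mu,P_{W_T|S};L)|\le\sqrt{\frac{2c_1\sigma_g^2}{n}\Big(1\wedge\frac{\eta T}{4\beta c_{\mathrm{LS}}}\Big)(V_\nabla+c_2)},
\]
where $c_1,c_2,V_\nabla$ depend on $M,m,b,d,\beta,s^2$.
\end{thm}
The proof in~\cite{futami} has $c_1\ge4\beta c_{\mathrm{LS}}$, and the general estimate of $c_{\mathrm{LS}}$ used there is exponential in $\beta$ and $d$~\cite{raginsky}.

\section{Time-independent generalization bound without mixing constants}
We state the main result in Section~\ref{sec:main}, outline its proof in Sections~\ref{sec:outline} and~\ref{sec:outline2}, and discuss its optimality in Section~\ref{sec:opt}. The appendices contain the complete proofs.

\subsection{Main result}\label{sec:main}
We replace smoothness and Gaussian initialization by two weaker conditions.
\begin{assump}[Linear growth]\label{as:growth}
For all $w,z$, $\|\nabla f(w,z)\|\le M(\|w\|+\sqrt{b/m})$.
\end{assump}
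\begin{assump}[Initial distribution]\label{as:init}
For some $s>0$, $\E\exp(\|W_0\|^2/(4s^2))\le e^d$.
\end{assump}
An $M$-smooth dissipative loss satisfies Assumption~\ref{as:growth}: the function $f(\cdot,z)$ is coercive, so it has a critical point, and that point has norm at most $\sqrt{b/m}$. Assumption~\ref{as:init} holds for $\mathcal{N}(0,s^2\mathbf{I}_d)$, and with a suitable $s$ for every Gaussian or deterministic initialization. Assumptions~\ref{as:diss} and~\ref{as:growth} force $M\ge m$. Define
\[
\Gamma=\frac Mm\Big(2+\frac{\beta b}{d}+\beta ms^2\Big)\ge2 .
\]

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:sg}--\ref{as:init} hold. For all $\beta>0$, $0<\eta\le m/(5M^2)$, $1\le k\le n$ and $T\ge1$,
\begin{align}
|\gen(\mu,P_{W_T|S};L)|&\le\frac{\sigma_g\,\Gamma^{Cd}\sqrt{1\wedge m\eta T}}{n},\label{eq:fast}\\
|\gen(\mu,P_{W_T|S};L)|&\le\sigma_g\sqrt{\frac{Cd\,\min\{\log\Gamma,\ \Gamma^3m\eta T\}}{n}},\label{eq:slow}
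\end{align}
where $C$ is an absolute constant.
\end{thm}
The principal statement is~\eqref{eq:fast}. Compared with Theorem~\ref{thm:ff}, it improves the rate from $n^{-1/2}$ to $n^{-1}$, and it replaces a constant that can be exponential in $\beta$ by a polynomial in $\beta$. The more elementary bound~\eqref{eq:slow} covers smaller samples. It retains the rate of Theorem~\ref{thm:ff} with $d\log\Gamma$ under the square root.

\subsection{Proof outline of Theorem~\ref{thm:main}}\label{sec:outline}
Dissipativity keeps $W_T$ essentially inside a ball. During a short final block of iterations, the drift cannot undo the noise, which blurs $W_T$ on a scale at least a constant times $\Gamma^{-2}$ times the radius of that ball. The output therefore carries $\mathcal{O}(d\log\Gamma)$ nats of information, and Theorem~\ref{thm:mi} gives~\eqref{eq:slow}.

For~\eqref{eq:fast}, let $n\ge2$, and let $W_T^{(i)}$ be the output of SGLD on $S$ with $Z_i$ removed, using batches of size $k\wedge(n-1)$. Put $\bar l(w,z)=l(w,z)-L_\mu(w)$. Since $W_T^{(i)}$ is independent of $Z_i$, we have the standard identity (cf.~\cite{bousquet})
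\begin{equation}\label{eq:loo}
\gen(\mu,P_{W_T|S};L)=\frac1n\sum_{i=1}^n\E\big[\bar l(W_T^{(i)},Z_i)-\bar l(W_T,Z_i)\big].
\end{equation}
The main step is a bound on the average influence of an example.
\begin{lem}\label{lem:stab}
Let Assumptions~\ref{as:diss}--\ref{as:init} hold, $n\ge2$ and $\eta\le m/(5M^2)$. For every dataset $S$ and every $T\ge1$,
\[
\frac1n\sum_{i=1}^n\sup_\varphi\Big|\E\big[\varphi(W_T)-\varphi(W_T^{(i)})\mid S\big]\Big|\le\frac{\Gamma^{Cd}\sqrt{1\wedge m\eta T}}{n},
\]
where the supremum is over functions with $|\varphi(w)|\le1+\beta m\|w\|^2$.
\end{lem}
This gives~\eqref{eq:fast} for bounded losses. Appendix~\ref{app:fast} proves the lemma for a larger class of functions, which covers sub-Gaussian losses.

\subsection{Proof outline of Lemma~\ref{lem:stab}}\label{sec:outline2}
We cover the ball by $N\le(9\Gamma^2)^d$ cells. In each block, with probability $e^{-\mathcal{O}(d)}$, the chain forgets its position \emph{within its current cell}. The splitting technique~\cite{athreya,nummelin} turns these events into regenerations of $N$ types. They occur often, because no barrier has to be crossed.

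The types and times of the regenerations form a Markov renewal process. Such a process is given by nonnegative $N\times N$ matrices $(p_r)_{r\ge1}$ whose sum is stochastic: $p_r(c,c')$ is the probability that the next jump from $c$ takes time $r$ and ends at $c'$. Put $U_0=I$ and $U_t=\sum_{r=1}^tp_rU_{t-r}$. Then $U_t(c,c')$ is the probability, starting from $c$, of a jump to $c'$ at time $t$. For matrices, $\|\cdot\|$ is the largest absolute row sum, so $\|U_t\|\le1$.

\begin{lem}\label{lem:renewal}
Let $\Lambda\ge2$ be an integer and $Q=3N\Lambda^3$. Suppose that two Markov renewal processes $(p_r)$ and $(p_r')$ on $N$ states satisfy the following.
\begin{enumerate}
\item[(i)] For all $r$, $\max\{\|p_r\|,\|p_r'\|\}\le\Lambda e^{-r/\Lambda}$ and $\|p_r-p_r'\|\le\epsilon e^{-r/\Lambda}$.
\item[(ii)] For every $q\le Q$ and every residue $j$ modulo $q$, corresponding entries $a$ of $\sum_{r\equiv j}p_r$ and $a'$ of $\sum_{r\equiv j}p_r'$ satisfy $|a-a'|\le\epsilon\max\{a,a'\}$.
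\end{enumerate}
Then $\sup_t\|U_t-U_t'\|\le(N\Lambda)^C\epsilon$.
\end{lem}
The lemma involves no mixing time. The residue classes in (ii) allow us to dispense with any aperiodicity condition, which would be hard to verify at large step sizes.

Condition (ii) asks for a small \emph{relative} error, even for exponentially rare transitions. When $\eta/k^2$ is small, the noise hides the presence of $Z_i$, and we obtain (ii) from high moments of a score function. Otherwise a regeneration cycle reads only $\Gamma^{\mathcal{O}(d)}$ examples on average, even after conditioning on a rare transition. The relative errors then have a bounded sum over $i$.

\subsection{Additional discussion on optimality}\label{sec:opt}
The degree of the polynomial in~\eqref{eq:fast} must grow with $d$, even for smooth losses and Gaussian initialization.
\begin{thm}\label{thm:lower}
There is an absolute constant $M$ with the following property. Let $m=1/2$, $b=8$, $k=1$, and fix $0<\eta\le m/(5M^2)$. There is a constant $C_\eta$ such that, for all $d\ge2$ and $\beta\ge C_\eta d$, there exist a distribution $\mu$ on a finite set, an $M$-smooth loss $f$ satisfying Assumption~\ref{as:diss}, a loss $l$ with values in $[-1,1]$, and a time $T$ for which SGLD with $W_0\sim\mathcal{N}(0,\beta^{-1}\mathbf{I}_d)$ satisfies
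\[
\gen(\mu,P_{W_T|S};L)\ge\frac{(\beta/d)^{d/10}}{n}\qquad\text{for all }n\ge(\beta/d)^{4d}.
\]
\end{thm}
Here $\Gamma$ is of order $\beta/d$. For this class, the smallest constant valid in a time-independent $1/n$ bound is therefore $\exp(\Theta(d\log(\beta/d)))$. In particular, no bound $\mathrm{poly}(d,\beta)/n$ can hold. In the example (Appendix~\ref{app:lower}), SGLD moves along a long chain of wells and records the sum of the signs of certain examples.

\section{Generalization analysis when the training loss is used for evaluation}
For $l=f$, Futami and Fujisawa~\cite[Corollary~1]{futami} obtain the rate $n^{-1/2}$ through a sub-exponential tail estimate. Lemma~\ref{lem:stab} admits functions of quadratic growth, so it gives the rate $1/n$ directly.
\begin{cor}\label{cor:same}
Under the conditions of Lemma~\ref{lem:stab}, if $\E|f(0,Z)|<\infty$, then
\[
|\gen(\mu,P_{W_T|S};F)|\le\frac{\Gamma^{Cd}\sqrt{1\wedge m\eta T}}{\beta n}.
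\]
\end{cor}
\begin{proof}
Assumption~\ref{as:growth} gives
\[
|f(w,z)-f(0,z)|\le M(\|w\|^2+b/m)\le\frac{\Gamma d}{\beta}(1+\beta m\|w\|^2),
\]
and the same holds for $F_\mu$. Use~\eqref{eq:loo} with $l=f$. The values at $w=0$ cancel in each difference, and Lemma~\ref{lem:stab} applies.
\end{proof}

\section{Related studies and discussion}
\paragraph{Time-independent analyses of SGLD.}
Table~\ref{tab} lists the closest results. The rate $1/n$ itself is known. Zhu et al.~\cite{zhu} prove it in Wasserstein distance, and \c{S}im\c{s}ekli et al.~\cite{simsekli} in total variation. Both allow other noise distributions, assume a pseudo-Lipschitz gradient, and obtain their constants from geometric ergodicity at the given step size. Li et al.~\cite{liluo} prove this rate for the Langevin diffusion with a bounded loss and weight decay, with a constant exponential in $\beta$. What is new in~\eqref{eq:fast} is a constant that is free of mixing rates, uniform in $\eta$ and $k$, and optimal in the sense of Theorem~\ref{thm:lower}.

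Bounds of order $n^{-1/2}$ that avoid mixing are known in other settings: for Lipschitz losses with weight decay~\cite{mou}, and for the diffusion, whose stationary distribution is explicit~\cite{harel}. Those bounds have no explicit dependence on $d$, and ours do not imply them.

\begin{table}[t]
\centering\small
\caption{Time-independent bounds. $C_{\mathrm{mix}}$ denotes constants that involve a logarithmic Sobolev constant or an inverse convergence rate. Factors that matter only for small $T$ are omitted.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Study & Setting & Bound\\
\midrule
Farghly and Rebeschini~\cite{farghly} & Smooth, dissipative & $C_{\mathrm{mix}}(k/(n\sqrt\eta)+\sqrt\eta)$\\
Li and Gazeau~\cite{ligazeau} & $6p+2$ derivatives, dissipative & $C_{\mathrm{mix}}(1/n+\eta^p)$ after mixing\\
Futami and Fujisawa~\cite{futami} & Smooth, dissipative & $C_{\mathrm{mix}}/\sqrt n$\\
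Dadi and Cevher~\cite{dadi} & Smooth, isoperimetry & $C_{\mathrm{mix}}/\sqrt n$\\
Zhu et al.~\cite{zhu}; \c{S}im\c{s}ekli et al.~\cite{simsekli} & Pseudo-Lipschitz, dissipative & $C_{\mathrm{mix}}(\eta)/n$\\
Harel et al.~\cite{harel} & Continuous time & $\widetilde{\mathcal{O}}(\sqrt{\beta/n})$\\
Theorem~\ref{thm:main} & Linear growth, dissipative & $\sqrt{Cd\log\Gamma/n}\wedge(\Gamma^{Cd}/n)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Relative perturbations and finite memory.}
It is classical that relative errors $\epsilon$ in the transition probabilities of an $N$-state chain change its \emph{stationary} distribution by $\mathcal{O}(N\epsilon)$~\cite{ocinneide}. Related facts underlie the theory of learning with finite memory~\cite{hellman,leighton}, and the counter in Theorem~\ref{thm:lower} is modeled on the automata of Hellman and Cover~\cite{hellman}. We need such a comparison at a fixed time and with random holding times. Our proof of Lemma~\ref{lem:renewal} combines the matrix-forest theorem~\cite{chebotarev}, the polygon method of Dmitriev and Dynkin~\cite{dmitriev}, and a contour integral of the kind used for Ritt operators~\cite{nagy}. The idea that Gaussian noise and subsampling together hide a single example is used for SGLD in~\cite{mou,liluo}.

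\section{Limitations and future work}
The constant $C$ in~\eqref{eq:fast} is large and has not been optimized, so the exact exponent of $\beta$ remains open. The bound~\eqref{eq:fast} improves on~\eqref{eq:slow} only when $n$ is exponential in $d$, and Theorem~\ref{thm:lower} shows that further structure would be needed to avoid this. Our proof of~\eqref{eq:fast} also relies on a constant step size, a constant temperature and independent batches. We do not know whether it extends to arbitrary schedules.

\appendix
\section{Basic properties of SGLD and the information bound}\label{app:basic}
\subsection{Normalization and notation}
The substitution $w\mapsto\sqrt{\beta m}\,w$ preserves the form of~\eqref{eq:sgld} and the value of $\Gamma$. It replaces $(m,M,b,\beta,\eta,s^2)$ by $(1,M/m,\beta b,1,m\eta,\beta ms^2)$. In Appendices~\ref{app:basic} and~\ref{app:fast} we therefore take $m=\beta=1$ and $\eta\le1/(5M^2)\le1/5$. Set
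\[
R=\sqrt{\Gamma d},\qquad V(w)=e^{\|w\|^2/(4R^2)},\qquad J=\lceil1/(\eta\Gamma^3)\rceil,\qquad h=J\eta .
\]
Then $b+d\le R^2$ and $ds^2\le R^2$. Also $(J-1)\eta<\Gamma^{-3}\le h\le1/2$, and $h\le2\Gamma^{-3}$ if $J\ge2$. We write $x\preceq y$ if $x\le\Gamma^{Cd}y$. Absolute constants and fixed powers of $d$, $\Gamma$ and $e^d$ are $\preceq1$. The $L^p$ norm of a random variable is $\|\cdot\|_p$.

A \emph{drift} is a measurable map $g:\R^d\to\R^d$ with $g(w)\cdot w\ge\|w\|^2-b$ and $\|g(w)\|\le M(\|w\|+\sqrt b)$. In particular, $\|g(w)\|\le\Gamma(\|w\|+R)$. A \emph{run} is a chain $W_{t+1}=W_t-\eta g_t(W_t)+\sqrt{2\eta}\,\xi_t$ with a deterministic sequence of drifts. Averages of drifts are drifts, so SGLD is a run conditionally on the data and the batches. For two recursions of this form with arbitrary fields $g_t,\tilde g_t$, the chain rule for the Kullback--Leibler divergence gives
\begin{equation}\label{eq:chain}
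\KL(P_{W_t}\,|\,P_{\tilde W_t})\le\KL(P_{W_0}\,|\,P_{\tilde W_0})+\frac\eta4\sum_{j<t}\E\|g_j(W_j)-\tilde g_j(W_j)\|^2 .
\end{equation}

\subsection{Moments and a density lower bound}
\begin{lem}\label{lem:moment}
Every drift satisfies $\|w-\eta g(w)\|^2\le\|w\|^2+R^2$. Every run satisfies
\[
\E V(W_t)\le3+(1-\eta)^t(\E V(W_0)-3).
\]
\end{lem}
\begin{proof}
For $x=w-\eta g(w)$,
\[
\|x\|^2\le\|w\|^2-2\eta(\|w\|^2-b)+2\eta^2M^2(\|w\|^2+b)\le(1-\tfrac85\eta)\|w\|^2+\tfrac{12}5\eta b .
\]
This gives the first claim. With $\lambda=1/(4R^2)\le1/8$, Gaussian integration gives
\[
\E V(x+\sqrt{2\eta}\,\xi)=(1-4\lambda\eta)^{-d/2}e^{\lambda\|x\|^2/(1-4\lambda\eta)}\le V(w)^{1-\eta}e^{3\lambda\eta(b+d)}\le V(w)^{1-\eta}e^\eta .
\]
The last expression is at most $(1-\eta)V(w)+3\eta$. Iteration proves the second claim.
\end{proof}
Assumption~\ref{as:init} and Jensen's inequality give $\E V(W_0)\le e$. For any initial law with $\E V(W_0)\le C$, Lemma~\ref{lem:moment} implies
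\begin{equation}\label{eq:second}
\E\|W_t\|^2\le CR^2,\qquad\E\|g(W_t)\|^2\le C\Gamma^3d\qquad\text{for all $t$ and all drifts $g$.}
\end{equation}

\begin{lem}\label{lem:density}
Consider a run started at a point $w$ of $\mathcal{D}=\{\|w\|\le3R\}$, and let $x=w-\eta g_0(w)$. Then $\|x\|\le4R$, and the density of $W_J$ at any $y$ with $\|y\|\le5R$ is at least
\[
h^{-d/2}\exp(-Cd-C\|x-y\|^2/h).
\]
\end{lem}
\begin{proof}
Lemma~\ref{lem:moment} bounds $\|x\|$. For $J=1$ the law of $W_J$ is $\mathcal{N}(x,2h\mathbf{I}_d)$, so let $J\ge2$. Let $Y_0=x,Y_1,\dots,Y_J=y$ be the bridge of a random walk with $\mathcal{N}(0,2\eta\mathbf{I}_d)$ increments. The density in question is
\[
(4\pi h)^{-d/2}e^{-\|x-y\|^2/(4h)}\,\E e^{-X},\qquad X=\sum_{j=1}^{J-1}\Big(\tfrac12g_j(Y_j)\cdot(Y_{j+1}-Y_j)+\tfrac\eta4\|g_j(Y_j)\|^2\Big).
\]
The bridge satisfies
\[
\E[Y_{j+1}-Y_j\mid Y_j]=\frac{y-Y_j}{J-j},\qquad\|y-Y_j\|_2\le\frac{J-j}{J}\|x-y\|+\sqrt{2d\eta(J-j)},\qquad\|Y_j\|_2\le6R .
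\]
Hence $\|g_j(Y_j)\|_2\le7\Gamma R\le C\sqrt{d/h}$. By the Cauchy--Schwarz inequality,
\[
\E X\le C\sqrt{d/h}\,\big(\|x-y\|+\sqrt{dh}\big)+Cd\le\|x-y\|^2/h+Cd .
\]
Now use $\E e^{-X}\ge e^{-\E X}$.
\end{proof}

\subsection{Proof of the bound~\eqref{eq:slow}}
Compare SGLD with the driftless walk started from $P_{W_0}$, which does not depend on the data. By~\eqref{eq:chain} and~\eqref{eq:second}, $I(W_T;S)\le C\Gamma^3d\,\eta T$. If $T<J$, this is at most $Cd$.

If $T\ge J$, let $\pi$ be the law of $W_T$ given $S$, the batches and $W_{T-J}$. Let $x$ be the corresponding conditional mean of $W_{T-J+1}$. Applying~\eqref{eq:chain} to the last $J-1$ steps gives $\E\,\KL(\pi\,|\,\mathcal{N}(x,2h\mathbf{I}_d))\le Cd$. Changing the reference Gaussian, we obtain
\[
I(W_T;S)\le\E\,\KL(\pi\,|\,\mathcal{N}(0,\Gamma\mathbf{I}_d))\le Cd+\frac d2\log\frac{\Gamma}{2h}+\frac{\E\|W_T\|^2}{2\Gamma}\le Cd\log\Gamma .
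\]
Theorem~\ref{thm:mi} now gives~\eqref{eq:slow}, which also implies~\eqref{eq:fast} for $n=1$.\qed

\section{Proofs of Lemma~\ref{lem:stab} and the bound~\eqref{eq:fast}}\label{app:fast}
\subsection{Regeneration}\label{app:regen}
Let $\varrho=\sqrt{dh}\le R$. Let $\mathcal{C}$ be a maximal $\varrho$-separated subset of the ball $\{\|x\|\le4R\}$. Every point of the ball is within $\varrho$ of $\mathcal{C}$, and
\[
N=|\mathcal{C}|\le(1+8R/\varrho)^d\le(9\Gamma^2)^d .
\]
For $c\in\mathcal{C}$, let $\nu_c$ be uniform on $c+[-\sqrt h,\sqrt h]^d$. Its support lies within $\varrho$ of $c$. We call $P_{W_0}$ and the $\nu_c$ the \emph{starting laws}. Each starting law $\nu$ satisfies $\nu V\le e^7$.

In Lemma~\ref{lem:density}, suppose that $\hat c\in\mathcal{C}$ is within $2\varrho$ of $x$. Then $\|x-y\|^2/h\le9d$ on the support of $\nu_{\hat c}$, and $\|x-y\|^2/h\le81\Gamma^4d$ on the support of every $\nu_c$. Averaging the two resulting lower bounds gives
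\begin{equation}\label{eq:minor}
P_{W_J}\ge2\delta\,\nu_{\hat c}+2\delta_0\sum_{c\in\mathcal{C}}\nu_c,\qquad\delta=e^{-Cd},\quad\delta_0=e^{-C\Gamma^4d}.
\end{equation}

Consider now a chain with i.i.d.\ random drifts, one-step kernel $P$, and block kernel $K=P^J$. Suppose that each block comes with a random \emph{label} $\hat c(w)\in\mathcal{C}$, defined for $w\in\mathcal{D}$, that is within $2\varrho$ of $w-\eta g_0(w)$, where $g_0$ is the first drift of the block. The drifts and labels are i.i.d.\ across blocks and independent of the noise. Define
\[
a_c(w)=\one_{\mathcal{D}}(w)\big(\delta\,\Prob(\hat c(w)=c)+\delta_0\big),\qquad A(w,\cdot)=K(w,\cdot)-\sum_ca_c(w)\nu_c .
\]
By~\eqref{eq:minor}, $K/2\le A\le K$. We realize a block from $w$ as follows. With probability $a_c(w)$ the chain \emph{regenerates with type $c$} and draws its endpoint from $\nu_c$. Otherwise it moves according to the sub-Markov kernel $A$. Let $\tau\ge1$ be the index of the first block that regenerates. Since~\eqref{eq:minor} holds for every run, this construction can also be made conditionally on the drifts and labels, and averaging over them recovers $A$ and $a_c$.

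\begin{lem}\label{lem:regen}
There are integers $\Lambda\ge2$ and $\alpha\ge4$ with $\Lambda,\alpha\preceq1$, independent of the law of the drifts and labels, with the following properties.
\begin{enumerate}
\item[(a)] For every starting law $\nu$ and $r\ge1$, $\Prob_\nu(\tau\ge r)\le\nu A^{r-1}V\le\Lambda e^{-8r/\Lambda}$. The tail bound also holds conditionally on the drifts and labels.
\item[(b)] Let $q\le Q=3N\Lambda^3$. Starting from any $\nu_c$, each event
\[
E=\{\text{the first regeneration has type }c',\ \tau\equiv j\bmod q\}
\]
has probability at least $e^{-\alpha}$.
\end{enumerate}
\end{lem}
We call the events in (b), together with their starting type $c$, \emph{cycle events}. There are at most $N^2Q^2\preceq1$ of them.
\begin{proof}
(a) By Lemma~\ref{lem:moment}, $KV\le(1-\kappa)V+3\kappa$ with $\kappa=1-(1-\eta)^J\ge h/2$. Let $\tilde V=V+3/\delta\le4V/\delta$. On $\mathcal{D}$ we have $A\one\le1-\delta$, so $A\tilde V\le\tilde V-\kappa V$. Outside $\mathcal{D}$ we have $V>9$, so $A\tilde V\le\tilde V-\kappa V/2$. Thus $A\tilde V\le(1-h\delta/16)\tilde V$ everywhere. The same holds for each conditional kernel. Iterate and take $\Lambda=\lceil C\Gamma^3/\delta\rceil$.

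(b) For $r\ge r_0=\lceil7\Gamma^3\rceil$, Lemma~\ref{lem:moment} gives $\nu_cK^rV\le4$, and hence $\nu_cK^r(\mathcal{D})\ge1/2$. Since $A\ge K/2$, we get $\nu_cA^ra_{c'}\ge2^{-r-1}\delta_0$. Some $r\in[r_0,r_0+Q)$ has $r+1\equiv j\bmod q$. So $\alpha=r_0+Q+\lceil\log(1/\delta_0)\rceil$ works.
\end{proof}
For a cycle event $E$ and a random variable $X\ge0$, H\"older's inequality and (b) give
\begin{equation}\label{eq:holder}
\E[X\one_E]\le\|X\|_\alpha\,\Prob(E)^{1-1/\alpha}\le e\|X\|_\alpha\,\Prob(E).
\end{equation}

\subsection{Effect of one example on one cycle}
Fix $n\ge2$, $T\ge1$ and the dataset $S$. Let $P$ be the kernel of SGLD, and $P'$ its kernel when $Z_i$ is removed. Primes always refer to the latter chain.

For a function $\varphi$, let $[\varphi]$ be the smallest number such that every run satisfies
\[
\E\varphi(W_t)^2\le[\varphi]^2(1+\eta t)
\]
in both of the following situations: the run starts from some $\nu_c$ and $t\ge0$ is arbitrary; or it starts from $P_{W_0}$ and $t=T$. We consider functions with $[\varphi]<\infty$.

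\begin{lem}\label{lem:cycle}
For each $i$, the labels of the two chains can be chosen so that the following holds. Let $\nu$ be a starting law, $r\ge0$ and $0\le u<J$. Then
\begin{align}
\sum_c|\nu A^ra_c-\nu A'^ra_c'|&\preceq e^{-r/\Lambda}/n,\label{eq:c1}\\
|\nu A^rP^u\varphi|+|\nu A'^rP'^u\varphi|&\preceq e^{-r/\Lambda}[\varphi],\label{eq:c2}\\
|\nu A^rP^u\varphi-\nu A'^rP'^u\varphi|&\preceq e^{-r/\Lambda}\sqrt{1\wedge\eta(rJ+u)}\,[\varphi]/n,\label{eq:c3}
\end{align}
where in~\eqref{eq:c2} and~\eqref{eq:c3} we require $rJ+u=T$ if $\nu=P_{W_0}$. Moreover, the numbers
\[
\epsilon_i=\frac1n+\max_{\text{cycle events }E}\frac{|\Prob(E)-\Prob'(E)|}{\max\{\Prob(E),\Prob'(E)\}}
\]
satisfy
\begin{equation}\label{eq:eps}
\sum_{i=1}^n\epsilon_i\preceq1,\qquad\max_i\epsilon_i\preceq e^\alpha/n .
\end{equation}
\end{lem}
\begin{proof}
Note that $\eta(rJ+u)\le r+1$, and that $(r+1)^C\preceq e^{r/\Lambda}$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:regen}(a) give
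\begin{equation}\label{eq:cs}
\E_\nu\big[|\varphi(W_{rJ+u})|\one_{\tau>r}\big]\preceq e^{-3r/\Lambda}[\varphi],
\end{equation}
also conditionally on the drifts and labels. This proves~\eqref{eq:c2}. The second part of~\eqref{eq:eps} follows from~\eqref{eq:c1} and Lemma~\ref{lem:regen}(b). For the remaining claims we distinguish two cases.

\paragraph{Case 1: $\eta/k^2>(8\alpha\Gamma R)^{-2}$.}
Here $k$, $1/\eta$ and $J$ are all $\preceq1$. In each chain, let $\hat c(w)$ be the point of $\mathcal{C}$ nearest to $w-\eta g_0(w)$, with a fixed rule for ties. The construction for $P$ then does not depend on $i$.

The first $t$ batches of the two chains can be coupled to agree with probability at least $1-tk/n$. When they agree, so do the conditional constructions. Taking $t=(r+1)J$ and using the conditional tail bound proves~\eqref{eq:c1}. Taking $t=rJ+u$ and using the conditional form of~\eqref{eq:cs} proves~\eqref{eq:c3}. The square root there costs nothing, because $1/\eta\preceq1$ and the difference vanishes when $t=0$.

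Write $p_r(c,c')=\nu_cA^{r-1}a_{c'}$. In the chain $P$ started from $\nu_c$, the probability that $\tau=r$, the type is $c'$, and $i$ belongs to none of the first $rJ$ batches equals $(1-k/n)^{rJ}p_r'(c,c')$. This is also true for $k=n$. For a cycle event $E$, it follows that
\begin{align*}
\Prob(E)-\Prob'(E)&\le\Prob\big(E\cap\{i\in B_0\cup\dots\cup B_{\tau J-1}\}\big),\\
\Prob'(E)-\Prob(E)&\le\frac{kJ}{n}\,\E'[\tau\one_E].
\end{align*}
The first right-hand side sums over $i$ to at most $kJ\,\E[\tau\one_E]$. In both chains, $\|\tau\|_\alpha\le\sum_{r\ge1}\Prob(\tau\ge r)^{1/\alpha}\le\alpha\Lambda^2$. By~\eqref{eq:holder}, the relative errors of $E$ have a sum over $i$ that is $\preceq1$. Summing over the cycle events proves the first part of~\eqref{eq:eps}.

\paragraph{Case 2: $\eta/k^2\le(8\alpha\Gamma R)^{-2}$.}
Let $B'$ be a batch of the chain $P'$. If $k<n$, obtain $B''$ by replacing a uniformly chosen element of $B'$ by $i$. If $k=n$, let $B''=[n]$. The average gradients $g',g''$ of these batches satisfy
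\[
\|g'(w)-g''(w)\|\le2\Gamma(\|w\|+R)/k .
\]
For $\theta\in[0,1]$, let $P_\theta$ draw such a pair and use $g''$ with probability $\theta k/n$, and $g'$ otherwise. Then $P_0=P'$ and $P_1=P$.

Let $\hat c(w)$ be the point of $\mathcal{C}$ nearest to $w-\eta g'(w)$, where $g'$ belongs to the first step of the block. On $\mathcal{D}$ we have $\eta\|g'-g''\|\le8\eta\Gamma R/k\le\sqrt\eta\le\varrho$, so this label is valid for every $\theta$. Thus $a_c$ does not depend on $\theta$, and $\partial_\theta A_\theta=\partial_\theta K_\theta$. These kernels have densities that are polynomials in $\theta$.

Let $\mathsf{s}_t$ be the $\theta$-derivative of the log-density of $W_{t+1}$, given $W_t=w$ and the pair $(g',g'')$ of that step. These scores are martingale differences, and
\[
\mathsf{s}_t=\frac{(k/n)(e^Y-1)}{1+\theta(k/n)(e^Y-1)},
\]
where $e^Y$ is the likelihood ratio of the two Gaussian steps. The denominator is at least $1\wedge e^Y$, so $|\mathsf{s}_t|\le(k/n)|Y|e^{|Y|}$. Under either Gaussian step, $Y=\Delta\zeta\pm\Delta^2/2$, where $\zeta$ is standard normal and
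\[
\Delta=\sqrt{\eta/2}\,\|g'(w)-g''(w)\|\le\sqrt{2\eta}\,\Gamma(\|w\|+R)/k .
\]
Conditionally on $w$ and the pair, we therefore have
\[
\|\mathsf{s}_t\|_\alpha\le\frac kn\|Y\|_{2\alpha}\|e^{|Y|}\|_{2\alpha}\le\frac{Ck}{n}\sqrt\alpha\,\Delta\,e^{2\alpha\Delta^2}.
\]
The condition of Case~2 gives $2\alpha^2\Delta^2\le(\|w\|^2+R^2)/(8R^2)$, so $e^{2\alpha^2\Delta^2}\le2V(w)^{1/2}$. Also $(\|w\|+R)^\alpha\le(C\sqrt\alpha R)^\alpha V(w)^{1/2}$. Hence
\[
\E\big[|\mathsf{s}_t|^\alpha\mid W_t\big]\le(C\alpha\Gamma R\sqrt\eta/n)^\alpha\,V(W_t).
\]
The law of the pairs does not depend on $\theta$. The score $\partial_\theta\log P_\theta^t(w,W_t)$ of the $t$-step density is therefore the conditional expectation of $\sum_{j<t}\mathsf{s}_j$ given $W_t$. Burkholder's inequality~\cite{burkholder} and Minkowski's inequality give $\|\sum_j\mathsf{s}_j\|_\alpha\le\alpha(\sum_j\|\mathsf{s}_j\|_\alpha^2)^{1/2}$. Since $\E_wV(W_j)\le3V(w)$, there is $H\preceq1$ such that
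\begin{equation}\label{eq:score}
\E_w\big|\partial_\theta\log P_\theta^t(w,W_t)\big|^\alpha\le(H\sqrt{\eta t}/n)^\alpha\,V(w),\qquad1\le t\le J .
\end{equation}

Let $\mathsf{S}_j=\partial_\theta\log K_\theta(W_{(j-1)J},W_{jJ})$ be the score of block $j$. Let $\mathsf{S}_*$ be the score of the $u$ steps after block $r$, with $\mathsf{S}_*=0$ if $u=0$. Because $K_\theta\le2A_\theta$, we have $|\partial_\theta A_\theta|\le2|\partial_\theta\log K_\theta|A_\theta$. The product rule gives
\[
|\partial_\theta\,\nu A_\theta^rP_\theta^u\varphi|\le2\,\E_\nu\Big[\Big(|\mathsf{S}_*|+\sum_{j=1}^r|\mathsf{S}_j|\Big)|\varphi(W_{rJ+u})|\,\one_{\tau>r}\Big].
\]
Apply H\"older's inequality with exponents $4,2,4$. By~\eqref{eq:score} and Lemmas~\ref{lem:moment} and~\ref{lem:regen}(a), the right-hand side is
\[
\preceq\frac{\sqrt{\eta u}+r\sqrt h}{n}\,\sqrt{r+2}\;[\varphi]\;e^{-2r/\Lambda}.
\]
Integration over $\theta$ proves~\eqref{eq:c3}. The same argument with $u=0$ and $\sum_ca_c\le1$ in place of $|\varphi|$ proves~\eqref{eq:c1}.

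These estimates also justify differentiating the probability of a cycle event term by term. We obtain $|\partial_\theta\Prob_\theta(E)|\le2\E[X\one_E]$ with $X=\sum_{j<\tau}|\mathsf{S}_j|$. By the Markov property, \eqref{eq:score} and Lemma~\ref{lem:regen}(a),
\[
\|X\|_\alpha\le\sum_{j\ge1}\|\mathsf{S}_j\one_{\tau\ge j}\|_\alpha\le\frac Hn\sum_{j\ge1}(\nu_cA_\theta^{j-1}V)^{1/\alpha}\le\frac{H\alpha\Lambda^2}{n}.
\]
Now~\eqref{eq:holder} gives $|\partial_\theta\log\Prob_\theta(E)|\preceq1/n$. Hence $\epsilon_i\preceq1/n$ for every $i$.
\end{proof}

\subsection{From cycles to the final iterate}
Write $T=tJ+u$ with $0\le u<J$. Define row vectors, matrices and column vectors by
\[
\pi_r(c)=P_{W_0}A^{r-1}a_c,\qquad p_r(c,c')=\nu_cA^{r-1}a_{c'},\qquad\psi_r(c)=\nu_cA^rP^u\varphi .
\]
Decomposing according to the first and last regenerations gives
\begin{equation}\label{eq:decomp}
\E[\varphi(W_T)\mid S]=P_{W_0}A^tP^u\varphi+\sum_{\substack{r_1\ge1,\ r_2\ge0\\r_1+r_2\le t}}\pi_{r_1}U_{t-r_1-r_2}\psi_{r_2}.
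\end{equation}
By Lemmas~\ref{lem:regen} and~\ref{lem:cycle}, the hypotheses of Lemma~\ref{lem:renewal} hold with some $\epsilon\preceq\epsilon_i$. So $\sup_j\|U_j-U_j'\|\preceq\epsilon_i$. In both chains we have $\sum_{r,c}\pi_r(c)=1$, $\|U_j\|\le1$ and $\sum_r\max_c|\psi_r(c)|\preceq[\varphi]$. Furthermore,
\[
\sum_{r,c}|\pi_r(c)-\pi_r'(c)|\preceq\frac1n,\qquad\sum_r\max_c|\psi_r(c)-\psi_r'(c)|\preceq\frac{[\varphi]}{n}.
\]
Subtract the two versions of~\eqref{eq:decomp}, changing one factor at a time, and use~\eqref{eq:c3} for the first term. If $t=0$ the sum is empty, and if $t\ge1$ then $\eta T\ge\Gamma^{-3}$. In either case,
\begin{equation}\label{eq:key}
\Big|\E\big[\varphi(W_T)-\varphi(W_T^{(i)})\mid S\big]\Big|\preceq\epsilon_i\sqrt{1\wedge\eta T}\,[\varphi].
\end{equation}
If $|\varphi(w)|\le1+\|w\|^2$, then $\varphi^2\le CR^4V$, so $[\varphi]\preceq1$. Summing~\eqref{eq:key} over $i$ and using~\eqref{eq:eps} proves Lemma~\ref{lem:stab}.\qed

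\subsection{Sub-Gaussian losses and completion of the proof}
The run with drift $g(w)=w$ has the stationary law $\gamma_*=\mathcal{N}(0,\frac{2}{2-\eta}\mathbf{I}_d)$. Let $\gamma_T$ be its law at time $T$ when started from $P_{W_0}$, and put $\gamma=(\gamma_*+\gamma_T)/2$. This measure does not depend on the data. Direct calculation gives $\KL(\nu_c\,|\,\gamma_*)\le\frac d2\log(C/h)+CR^2\preceq1$. By~\eqref{eq:chain} and~\eqref{eq:second}, every law $P_{W_t}$ in the definition of $[\varphi]$ thus satisfies $\KL(P_{W_t}\,|\,\gamma)\preceq1+\eta t$.

Assumption~\ref{as:sg} implies $\E_Ze^{\bar l(w,Z)^2/(4\sigma_g^2)}\le\sqrt2$ for each $w$. Hence
\[
G(z)=\log\int e^{\bar l(w,z)^2/(4\sigma_g^2)}\,\gamma(\mathrm{d}w)\ge0
\]
satisfies $\E e^{G(Z)}\le\sqrt2$. For fixed $z$, the Donsker--Varadhan inequality gives
\[
\E\,\bar l(W_t,z)^2\le4\sigma_g^2\big(\KL(P_{W_t}\,|\,\gamma)+G(z)\big),
\]
so $[\bar l(\cdot,z)]\preceq\sigma_g(1+G(z))$. In particular, the expectations in~\eqref{eq:loo} exist. By~\eqref{eq:loo} and~\eqref{eq:key},
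\[
|\gen(\mu,P_{W_T|S};L)|\preceq\frac{\sigma_g\sqrt{1\wedge\eta T}}{n}\,\E\sum_{i=1}^n\epsilon_i\,(1+G(Z_i)).
\]
Finally, $G\le\alpha+e^{G-\alpha}$. The two bounds in~\eqref{eq:eps} hold for every dataset, so
\[
\E\sum_i\epsilon_i(1+G(Z_i))\preceq1+\alpha+\frac1n\sum_i\E e^{G(Z_i)}\preceq1 .
\]
This proves~\eqref{eq:fast} and completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proof of Lemma~\ref{lem:renewal}}
Notation introduced in this appendix is local, and $H_1,H_2,H_3$ denote numbers in $[1,(N\Lambda)^C]$. We may assume $\epsilon<1$. For complex $u$, put
\[
\hat p(u)=\sum_re^{ru}p_r,\qquad\mathcal{R}(u)=(I-\hat p(u))^{-1},
\]
and define $\hat p',\mathcal{R}'$ from the second process. We have $\sum_rre^{-r/a}\le a^2$ for $a>0$. So on the half-plane $\re u\le1/(2\Lambda)$, the functions $\hat p$ and $\hat p'$ are $4\Lambda^3$-Lipschitz, and their difference is $4\Lambda^2\epsilon$-Lipschitz.

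Let $(c_j,\tau_j)$ be the successive states and jump times, with $\tau_0=0$. From any state, $1\le\E\tau_1\le\Lambda^3$ and $\E\tau_1^2\le C\Lambda^4$. Set
\[
\mathcal{F}=\{2\pi\ii j/q:\ j\in\mathbb{Z},\ 1\le q\le Q\},\qquad D(u)=\operatorname{dist}(u,\mathcal{F}).
\]
Steps 1 and 2 apply to both processes.

\paragraph{Step 1: the imaginary axis.}
We show that, for real $\omega$ and $v\in\mathbb{C}^N$,
\begin{equation}\label{eq:axis}
\|(I-\hat p(\ii\omega))v\|_\infty\ge D(\ii\omega)\|v\|_\infty/H_1 .
\end{equation}
Normalize so that $\|v\|_\infty=v_{c_0}=1$. Let $\vartheta$ be the left-hand side, and write $D=D(\ii\omega)$.

Start the process at $c_0$ and put $X_j=e^{\ii\omega\tau_j}v_{c_j}$. Then $|X_j|\le1$, and $\E X_j=(\hat p(\ii\omega)^jv)_{c_0}$ is within $j\vartheta$ of $1$. Hence $\E|X_j-1|^2\le2j\vartheta$. By Markov's inequality, some path satisfies both
\[
\sum_{j=0}^N|X_j-1|^2\le6N^2\vartheta\qquad\text{and}\qquad\tau_N\le Q .
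\]
Two of its states $c_0,\dots,c_N$ coincide. The time $q\in[1,Q]$ between these visits satisfies $|e^{\ii\omega q}-1|\le2N\sqrt{6\vartheta}$. So $q\omega$ is within $8N\sqrt\vartheta$ of $2\pi\mathbb{Z}$, and
\begin{equation}\label{eq:quad}
D^2\le64N^2\vartheta .
\end{equation}

We now improve~\eqref{eq:quad} to a linear bound. Replacing $(\omega,v)$ by $(-\omega,\bar v)$ if necessary, write $e^{\ii\omega}=\zeta e^{\ii D}$, where $\zeta$ is a root of unity of order at most $Q$. Consider the support function
\[
\Psi(\phi)=\max_{c,j}\re(e^{\ii\phi}\zeta^jv_c).
\]
It is the maximum of at most $N_0=NQ$ sinusoids, it is $1$-Lipschitz, and $\cos\phi\le\Psi(\phi)\le\Psi(0)=1$. Two distinct sinusoids agree at most once in $[0,1]$. This interval therefore splits into at most $N_0$ subintervals, on each of which $\Psi''=-\Psi\le-1/2$.

Put $a=1/(64N_0)$. Within $[0,1]$, the set $\{|\Psi'|\le8a\}$ has measure at most $32aN_0=1/2$, so $\int_0^1|\Psi'|\ge4a$. Since $\int_0^1\Psi'\le0$, the negative part of $\Psi'$ has integral at least $2a$. As $|\Psi'|\le1$, the set $\{\Psi'\le-a\}$ has measure at least $a$. It meets each subinterval in an interval, so it contains an interval $(\phi_0,\phi_0+\ell)$ with $\ell=a/N_0$. Together with the Lipschitz bound, this gives
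\[
\Psi(\phi_0+y)\le\Psi(\phi_0)-ay+2y^2/\ell\qquad\text{for all }y\ge0 .
\]
Let $(c,j)$ attain the maximum at $\phi_0$. The entry $v_c$ is within $\vartheta$ of $\E_c[\zeta^{\tau_1}e^{\ii D\tau_1}v_{c_1}]$. Therefore
\[
\Psi(\phi_0)\le\vartheta+\E_c\Psi(\phi_0+D\tau_1)\le\vartheta+\Psi(\phi_0)-aD+C\Lambda^4D^2/\ell .
\]
By~\eqref{eq:quad}, $aD\le(1+C\Lambda^4N^2/\ell)\vartheta$. This proves~\eqref{eq:axis}.

\paragraph{Step 2: extension off the axis.}
Let $\gamma=1/(8\Lambda^3H_1)$ and $\Omega=\{x+\ii\omega:x<\gamma D(\ii\omega)\}$. Since $D(\ii\omega)\le\pi$, this region lies in the half-plane considered above. Take $u=x+\ii\omega\in\Omega$.

If $|x|\le\gamma D(\ii\omega)$, then $D(\ii\omega)>0$. The Lipschitz bound and~\eqref{eq:axis} give $\|\mathcal{R}(u)\|\le2H_1/D(\ii\omega)$, while $D(u)\le2D(\ii\omega)$. If $x<-\gamma D(\ii\omega)$, then $\|\mathcal{R}(u)\|\le1/(1-e^x)$, while $D(u)\le(1+1/\gamma)|x|$. Thus $\mathcal{R}$ is analytic on $\Omega$, and
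\begin{equation}\label{eq:res}
\|\mathcal{R}(u)\|\le H_2/D(u)\qquad\text{for }u\in\Omega,\ \re u\ge-1 .
\end{equation}

\paragraph{Step 3: comparison of the resolvents.}
Fix $u$ as in~\eqref{eq:res}. Let $u_0\in\mathcal{F}$ be nearest to $u$, with denominator $q\le Q$, and let $\lambda=D(u)>0$. Put $G=((1+\lambda)I-\hat p(u_0))^{-1}$. Define a stochastic matrix on $[N]\times\mathbb{Z}/q\mathbb{Z}$ by
\[
\Pi\big((c,j),(c',j')\big)=\sum_{r\equiv j'-j}p_r(c,c'),
\]
and put $\Theta=\lambda((1+\lambda)I-\Pi)^{-1}$, which is also stochastic. The Neumann series shows that
\[
\lambda G(c,c')=\sum_{j}e^{ju_0}\,\Theta\big((c,0),(c',j)\big).
\]
We use the matrix-forest theorem~\cite[Theorem~$3'$]{chebotarev} in the following form. Give each spanning forest, with arcs directed toward the roots, the weight $\prod(\Pi(x,y)/\lambda)$, where the product is over its arcs $(x,y)$. Then $\Theta(x,y)$ is the total weight of the forests in which $x$ belongs to a tree rooted at $y$, divided by the total weight of all forests.

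A forest has fewer than $N_0=NQ$ arcs. So hypothesis (ii) gives $\Theta'\ge(1-\epsilon)^{2N_0}\Theta$ entrywise. Both matrices are stochastic, and hence
\[
\lambda\|G'-G\|\le\|\Theta'-\Theta\|\le4N_0\epsilon .
\]
Let $E=\lambda I+\hat p(u)-\hat p(u_0)$, and define $E'$ likewise. Their norms are at most $(1+4\Lambda^3)\lambda$. At the point $u$, the resolvent identity gives $\mathcal{R}=G(I+E\mathcal{R})$ and $\mathcal{R}'=(I+\mathcal{R}'E')G'$. Consequently,
\begin{align*}
\mathcal{R}'-\mathcal{R}&=\mathcal{R}'\big(\hat p'(u_0)-\hat p(u_0)\big)\mathcal{R}+\mathcal{R}'(E'-E)\mathcal{R}\\
&=(I+\mathcal{R}'E')(G'-G)(I+E\mathcal{R})+\mathcal{R}'(E'-E)\mathcal{R}.
\end{align*}
Since $\|E'-E\|\le4\Lambda^2\epsilon\lambda$, the bound~\eqref{eq:res} yields
\begin{equation}\label{eq:resdiff}
\|\mathcal{R}'(u)-\mathcal{R}(u)\|\le H_3\,\epsilon/D(u).
\end{equation}

\paragraph{Step 4: inversion.}
For $\re u<0$ we have $\mathcal{R}(u)=\sum_te^{tu}U_t$. For $t\ge1$, it follows that
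\[
U_t'-U_t=\frac1{2\pi\ii}\int_{-1/t}^{-1/t+2\pi\ii}\big(\mathcal{R}'(u)-\mathcal{R}(u)\big)e^{-tu}\,\mathrm{d}u .
\]
Deform the segment inside $\Omega$ to the path $u(\omega)=-1/t+\gamma D(\ii\omega)+\ii\omega$, $0\le\omega\le2\pi$, which has the same endpoints. On this path, $D(u)\ge\max\{D(\ii\omega),|\re u|\}\ge1/(2t)$ and $|\mathrm{d}u|\le2\,\mathrm{d}\omega$. The set $\mathcal{F}$ has at most $Q^2$ points per period. By~\eqref{eq:resdiff},
\[
\|U_t'-U_t\|\le CH_3\,\epsilon\,t\int_0^{2\pi}e^{-\gamma tD(\ii\omega)}\,\mathrm{d}\omega\le\frac{CH_3Q^2}{\gamma}\,\epsilon .
\]
This proves the lemma.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use the original scaling~\eqref{eq:sgld}, and notation is again local. Throughout, $\beta/d$ is sufficiently large in terms of $\eta$ alone.

\paragraph{A long chain of touching balls.}
Let $d'=\lfloor d/2\rfloor$, $\vartheta=(d/\beta)^{1/3}$ and $N=\lfloor(13\vartheta)^{-d'}/4\rfloor$. Since $d/3\le d'\le d/2$,
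\begin{equation}\label{eq:N}
8(\beta/d)^{d/10}\le N\le(\beta/d)^{d/6}.
\end{equation}
Draw $\omega_1,\dots,\omega_{d'}$ independently and uniformly from $[\vartheta,2\vartheta]$, and set
\[
x_j=d'^{-1/2}\big(e^{\ii j\omega_1}-1,\dots,e^{\ii j\omega_{d'}}-1\big)\in\mathbb{C}^{d'}\subseteq\R^d .
\]
Then $x_0=0$, $\|x_j\|\le2$ and $\|x_j-x_{j'}\|=\|x_{j-j'}\|$. Consecutive points are at distance $\rho=\|x_1\|\in[\vartheta/2,2\vartheta]$.

For $1\le j\le\pi/(2\vartheta)$, monotonicity of the chord length gives $\|x_j\|\ge\rho$. For larger $j$, the reduction of each angle $j\omega_1,\dots,j\omega_{d'}$ to $[-\pi,\pi)$ has density at most $1$. If $\|x_j\|<2\vartheta$, the vector of reduced angles lies in a ball of radius $\pi\vartheta\sqrt{d'}$, whose volume is at most $(13\vartheta)^{d'}$. By a union bound over $j\le2N$, we can fix the angles so that $x_{-N},\dots,x_N$ are $\rho$-separated.

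\paragraph{Data and losses.}
The set $\mathcal{Z}$ consists of an \emph{idle} example $0$ and of \emph{commands} $(j,\varsigma)$ with $|j|<N$ and $\varsigma=\pm1$. Each command has probability $p=N^{-6}$, and the idle example has the remaining mass. Let $\varsigma(z)$ be the sign of a command, and let $\varsigma(0)=0$.

Let $\Phi(r)=0$ for $r\ge1/2$, with $\Phi'(r)=r\wedge(1/2-r)$ on $[0,1/2]$. Fix a smooth function $\chi$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. With $f_0(w)=\frac12(\|w\|-3)_+^2$ and the unit vector $v=(x_{j+\varsigma}-x_j)/\rho$, define
\begin{align*}
f(w,0)&=f_0(w)+\rho^2\sum_{|j|\le N}\Phi(\|w-x_j\|/\rho),\\
f(w,(j,\varsigma))&=f_0(w)-\rho\Big(\frac1{2\eta}-1\Big)v\cdot w-2\rho\,\chi(\|w-x_j\|/\rho)\,v\cdot(w-x_j).
\end{align*}
The balls of radius $\rho/2$ around the $x_j$ have disjoint interiors. These losses are therefore $M$-smooth for an absolute constant $M\ge2$. The gradient of $f-f_0$ has norm at most $C\rho/\eta\le1$. So $\nabla f\cdot w\ge\|w\|^2-4\|w\|\ge\frac12\|w\|^2-8$, as required.

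Let $\iota(w)\in[-N,N]$ be the index of the point $x_j$ nearest to $w$, and set $l(w,z)=-\varsigma(z)\iota(w)/N$. Then $|l|\le1$ and $L_\mu=0$.

\paragraph{SGLD tracks a counter.}
Let $T=N^8$. Suppose first that the steps use i.i.d.\ examples $z_0,\dots,z_{T-1}\sim\mu$. Define $X_0=0$, and let $X_{t+1}=X_t+\varsigma$ if $z_t=(X_t,\varsigma)$, and $X_{t+1}=X_t$ otherwise. Put $t_0=\lceil4/\eta^2\rceil$. Let $\mathcal{G}$ be the event that $\|W_0\|\le\eta\rho/4$, every noise increment has norm at most $\eta^2\rho/8$, and any two commands are more than $t_0$ steps apart.

A standard Gaussian vector satisfies $\Prob(\|\xi\|^2>4d+40\log N)\le N^{-10}$. We have $\beta\rho^2\ge d(\beta/d)^{1/3}/4$ and $\log N\le d\log(\beta/d)$. For large $\beta/d$, a union bound thus gives
\[
\Prob(\mathcal{G}^c)\le(T+1)N^{-10}+Tt_0(4Np)^2\le\frac{2+16t_0}{N^2}\le\frac1{256N}.
\]

On $\mathcal{G}$, we follow $r_t=\|W_t-x_{X_t}\|/\rho$, starting from $r_0\le\eta/4$. If $r_t\le(1-\eta)/2$, an idle step gives
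\[
r_{t+1}\le r_t-\eta\,\Phi'(r_t)+\eta^2/8 .
\]
So an idle step preserves the inequality $r_t\le\eta/4$, and otherwise decreases $r_t$ by at least $\eta^2/8$. After $t_0$ idle steps we have $r_t\le\eta/4$.

If $r_t\le\eta/4$, the gradient step for a command $(j,\varsigma)$ moves $W_t$ by $(\frac12+\eta)\rho v$ when $X_t=j$, and by $(\frac12-\eta)\rho v$ when $X_t\ne j$. In either case,
\[
r_{t+1}\le\tfrac12-\eta+\eta/4+\eta^2/8\le(1-\eta)/2 .
\]
By induction, $r_t<1/2$ for all $t\le T$. Hence $\iota(W_T)=X_T$ on $\mathcal{G}$.

\paragraph{The generalization error.}
The counter is a lazy symmetric random walk absorbed at $\pm N$, with mean absorption time $N^2/(2p)=T/2$. Thus $\E X_T^2\ge N^2/2$. Put $\Sigma=\sum_{t<T}\varsigma(z_t)$. Orthogonality of martingale increments gives $\E[\Sigma X_T]=\E X_T^2$ and $\E\Sigma^2\le4NpT=4N^3$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:corr}
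\frac1N\,\E[\Sigma\,\iota(W_T)]\ge\frac N2-2\sqrt{4N^3\,\Prob(\mathcal{G}^c)}\ge\frac N4 .
\end{equation}

For SGLD on the sample $S$, we have
\[
n\,\gen(\mu,P_{W_T|S};L)=\frac1N\sum_{i=1}^n\E[\varsigma(Z_i)\,\iota(W_T)].
\]
Condition on the $T$ sampled indices. An index that is never sampled contributes zero. If the sampled indices are distinct, the examples used are i.i.d., and~\eqref{eq:corr} applies. Otherwise the conditional value of the right-hand side is at least $-T$. For $n\ge(\beta/d)^{4d}\ge T^3$, a repetition has probability at most $T^2/n\le1/T$. Therefore
\[
n\,\gen(\mu,P_{W_T|S};L)\ge(1-1/T)\,N/4-1\ge N/8,
\]
and~\eqref{eq:N} completes the proof.\qed

\end{document}
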